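# ASCENDING POLYMATROIDS NEED NOT BE ALMOST ENTROPIC

Claude

*Autonomous unpublished manuscript*

Keywords: Conditional independence, Polymatroids, Alternating functions, Entropy region, Common information, Duality

## ABSTRACT

Ascending conditional independence relations always have probabilistic representations. We ask whether the same holds for polymatroids whose conditional mutual informations decrease under conditioning, or which satisfy the stronger alternating inequalities up to an order $k$. No fixed order suffices: there is a $k$–ascending polymatroid on $18k+6$ elements which is not almost entropic. The case $k=3$ refutes a conjecture of Harremoës. With $18k+6$ new elements, any polymatroid can be converted into a $k$–ascending one which is almost entropic exactly when the original is. Conversely, on $n\ge4$ elements the order $n-\lfloor\sqrt{(n-2)\ln2}\rfloor$ does suffice. For descending polymatroids we obtain the corresponding results for linear representations only, and show that duality can lead out of the almost entropic class at every order.

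## 1 INTRODUCTION

Let $N$ be a set of $n$ elements; singletons are written without braces. A polymatroid on $N$ is a nondecreasing semimodular real function $h$ on the subsets of $N$ with $h(\emptyset)=0$. For $I,J,K\subset N$ we put

$$h(I|K)=h(I\cup K)-h(K),\qquad \Delta(I,J|K)=h(I|K)-h(I|J\cup K),$$

and omit $K$ from $\Delta$ when it is empty. If $h$ is the entropy function of a system of finite–valued random variables, these are the conditional entropy and the conditional mutual information.

**Definition 1.** *A polymatroid is almost entropic if it is a limit of entropy functions. It is almost linear if it is a limit of nonnegative combinations of rank functions of systems of subspaces over finite fields.*

Almost linear polymatroids are almost entropic, by the argument of Theorem 2 in Matúš (1992). That paper studies the relations in which an independence $(i,j|K)$ survives every enlargement of $K$. It proves that Studený's axiom and the semigraphoid axioms suffice for their probabilistic representability. The representations are assembled from the matroids

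$$r_M(I)=\min\{1,|I\cap M|\},\qquad \emptyset\ne M\subset N,$$

and duality carries the result over to descending relations.

The ascending property has an evident numerical form,

$$\Delta(i,j|K\cup L)\le\Delta(i,j|K).\tag{A}$$

It is the third member of Choquet's (1954) chain of alternating inequalities; see Bérczi et al. (2026) for recent work on this chain. The orders up to 2 define polymatroids, which need not be almost entropic (Zhang, Yeung (1998)). The orders up to $n$ define the nonnegative combinations of the $r_M$, which are almost entropic (cf. also Iyer (2026)). This suggests our question.

*Which order of the ascending property makes a polymatroid almost entropic?*

Harremoës (2015) conjectured that a polymatroid on a lattice is entropic if it satisfies Ingleton's inequalities and the form of (A) for arbitrary arguments, which he calls the strong union inequality. This is the closest earlier work known to us. The question of the order seems not to have been raised.

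We show that the least sufficient order grows linearly with $n$. After the preliminaries (section 2), a condition of Hall's type yields linear representations and the upper bound (section 3). A lemma on removing a common part (section 4) yields the lower bound and refutes the conjecture (section 5). The same construction encodes arbitrary polymatroids at any fixed order (section 6). Descending polymatroids are treated in section 7.

## 2 ORDERS AND *ACI*–RELATIONS

Every real function $h$ with $h(\emptyset)=0$ has a unique expansion $h=\sum_{M\neq\emptyset}\mu(M)\,r_M$. The coefficients are the atoms of the I–measure of Yeung (1991). They satisfy

$$\Delta(I,J|K)=\sum\{\mu(M);\ M\text{ meets }I\text{ and }J,\ M\cap K=\emptyset\},\tag{1}$$

which for $I=J$ is a formula for $h(I|K)$. We encode $h$ by the multilinear polynomial

$$F_h(x)=\sum_M\mu(M)\,x^M,\qquad x^M=\prod_{i\in M}x_i ,$$

and identify a set $S\subset N$ with its indicator vector. Then $F_h(S)=h(N)-h(N-S)$. The partial derivative with respect to the variables in $U\subset S$ is

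$$\partial_UF_h(S)=\sum_{U\subset M\subset S}\mu(M).$$

**Definition 2.** *Let $k\ge2$. The function $h$ is $k$–ascending if $\partial_UF_h\ge0$ on $\{0,1\}^N$ whenever $1\le|U|\le k$.*

By (1), the 2–ascending functions are the polymatroids, and the 3–ascending ones are the polymatroids obeying (A).

**Proposition 1.** *Let $h$ be $k$–ascending.*

*(i) For $1\le l\le k$ and $I_1,\dots,I_l,K\subset N$, the sum of $\mu(M)$ over the sets $M$ meeting every $I_s$ and missing $K$ is nonnegative.*

*(ii) If $k\ge3$, then $\Delta(I,J|K\cup L)\le\Delta(I,J|K)$ and Ingleton's inequality hold for all subsets $I,J,K,L$ of $N$.*

*(iii) If $k\ge3$, then the triples $(i,j|K)$ with $\Delta(i,j|K)=0$ form an ACI–relation in the sense of Matúš (1992).*

Proof: Order $N$ linearly and classify the sets $M$ in (i) by the first elements $i_s$ of $M\cap I_s$. Each nonempty class is an interval $U\subset M\subset S$ with $U=\{i_1,\dots,i_l\}$. This gives (i).

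The first claim of (ii) is the case $l=3$. The second follows from it by the identity (Matúš, Studený (1995))

$$\begin{aligned}&\Delta(K,L|I)+\Delta(K,L|J)+\Delta(I,J)-\Delta(K,L)\\&\qquad=\Delta(I,J|K)+\Delta(I,J|L)+\Delta(K,L|I\cup J)-\Delta(I,J|K\cup L).\end{aligned}$$

By (A) and Möbius inversion, $\Delta(i,j|K)=0$ if and only if $\mu(M)=0$ whenever $i\cup j\subset M\subset N-K$. The relation in (iii) is thus the image of the support of $\mu$ under the Galois connection in Theorem 1 of Matúš (1992). □

The independences of a 3–ascending polymatroid can therefore always be represented. What is at stake is its values.

Linear combinations of the $r_i$, $i\in N$, are called modular. The dual of a polymatroid $h$ is the polymatroid

$$h^{\rceil}(I)=\sum_{i\in I}h(i)+h(N-I)-h(N).$$

Duality is linear and annihilates modular functions. The second dual $h^{\rceil\rceil}$ is the tight part of $h$, obtained by deleting the terms $\mu(i)r_i$, whose coefficients $\mu(i)=h(i|N-i)$ are nonnegative. Duality preserves almost linear polymatroids: choose a basis in each subspace and dualize the resulting linear matroid.

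From now on $\mathbf C$ stands for either class of Definition 1. We use two known facts.

(C1) $\mathbf C$ is a closed convex cone containing all $r_M$. It is closed under restrictions and under contractions $h\mapsto h(\,\cdot\,|K)$.

(C2) If two polymatroids differ by a modular function, then both or neither belong to $\mathbf C$.

For almost entropic polymatroids see Zhang, Yeung (1997) and Matúš, Csirmaz (2016); the latter prove that the class is closed under taking tight parts. For almost linear polymatroids (C1) is elementary, and (C2) follows by dualizing twice.

## 3 LINEAR REPRESENTATIONS

A family of sets is hereditary if it contains all subsets of its members. Consider the condition

$$\sum_{M\in\mathcal D,\ U\subset M}\mu(M)\ge0\quad\text{for all hereditary }\mathcal D\text{ and all }U\text{ with }1\le|U|\le2.\tag{H}$$

The polymatroid axioms require this only when $\mathcal D$ has a single maximal member.

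**Theorem 1.** *An integer–valued function satisfying (H) is the rank function of a system of subspaces over every sufficiently large finite field. Every real function satisfying (H) is almost linear.*

Proof: The cone (H) is rational polyhedral, so the first claim implies the second. We use generic matrices as in Edmonds (1967).

Form a matrix $A$ with $\mu(M)$ columns labelled $M$ for every positive coefficient, and $-\mu(M)$ rows labelled $M$ for every negative one. An entry is a new indeterminate if its column label is contained in its row label, and zero otherwise. For $1\le|U|\le2$, let $A_U$ consist of the rows and columns whose labels contain $U$.

Given some rows of $A_U$, apply (H) to the hereditary family generated by their labels. It shows that these rows have nonzero entries in at least as many columns of $A_U$. By Hall's theorem, $A_U$ has a nonzero minor using all its rows. Over a large field $\mathbb F$ we substitute values which keep all these minors nonzero.

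A column whose label contains $U$ vanishes outside the rows whose labels contain $U$. Hence every row vector $\lambda$ has the following property.

(∗) If $\lambda A$ vanishes at all columns with labels containing $U$, then $\lambda$ vanishes at all rows with labels containing $U$.

In particular, the rows of $A$ are independent. Let $V$ be the quotient of the space with one coordinate per column by the row space of $A$. Let $V_S\subset V$ be spanned by the images of the unit vectors with labels contained in $S$.

Fix $S,S'\subset N$, and let $\mathcal D$ consist of the subsets of $S$ and the subsets of $S'$. If $\lambda$ is supported on labels in $\mathcal D$, then so is $\lambda A$. The converse follows from (∗), because a label outside $\mathcal D$ contains a set $U=i\cup j$ with $i\notin S$ and $j\notin S'$, and no member of $\mathcal D$ contains this $U$. Counting columns and rows, we get

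$$\dim(V_S+V_{S'})=\sum_{M\in\mathcal D}\mu(M)=F_h(S)+F_h(S')-F_h(S\cap S').$$

Taking $S=S'$ gives $\dim V_S=F_h(S)$, and then $V_S\cap V_{S'}=V_{S\cap S'}$ follows by dimension. Let $W_i$ be the annihilator of $V_{N-i}$ in the dual of $V$. The sum of the $W_i$, $i\in I$, is the annihilator of $V_{N-I}$. Its dimension is $F_h(N)-F_h(N-I)=h(I)$. □

**Theorem 2.** *Let $n\ge4$ and $d=\lfloor\sqrt{(n-2)\ln2}\rfloor$. Every $(n-d)$–ascending polymatroid on $n$ elements satisfies (H), and hence is almost linear.*

Proof: We decompose a family fractionally into intervals, borrowing an idea from the study of Stanley depth (Herzog, Vladoiu, Zheng (2009)).

Fix $U$ and $\mathcal D$ as in (H), and put $v=|N-U|$. For $Z\subset N-U$ let $\varphi(Z)=\mu(N-Z)$. The family $\mathcal U=\{Z\subset N-U;\ N-Z\in\mathcal D\}$ is closed under supersets within $N-U$. We must show that the sum of $\varphi$ over $\mathcal U$ is nonnegative. By assumption,

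$$\sum_{X\subset Z\subset L}\varphi(Z)\ge0\qquad\text{if }X\subset L\subset N-U,\ |L|\ge d.\tag{2}$$

In particular $\varphi(Z)\ge0$ for $|Z|\ge d$.

For $X\in\mathcal U$ with $|X|\le d$, choose $L_X$ uniformly among the $d$–element sets between $X$ and $N-U$. If $X\subset Z$, the probability $\pi(X,Z)$ of $Z\subset L_X$ is at most $(d/v)^{|Z-X|}$. For $Z\in\mathcal U$ with $|Z|\le d$ define recursively

$$\rho(Z)=1-\sum_{X\in\mathcal U,\ X\subsetneq Z}\rho(X)\,\pi(X,Z).$$

By induction $0\le\rho\le1$, since the sum is at most $(1+d/v)^d-1\le e^{d^2/v}-1\le1$. Therefore

$$\sum_{Z\in\mathcal U,\ |Z|\le d}\varphi(Z)=\sum_{X\in\mathcal U,\ |X|\le d}\rho(X)\ \mathsf E\sum_{X\subset Z\subset L_X}\varphi(Z)\ \ge0$$

by (2). The remaining members of $\mathcal U$ contribute nonnegative terms. □

## 4 REMOVAL OF A COMMON PART

We need the Ahlswede–Körner lemma in the following form; see Makarychev et al. (2002), Lemma 5, and Bamiloshin et al. (2020), Proposition 3.6.

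(AK) If $h$ is almost entropic on $N$ and $I,J,K\subset N$, then $h$ has an almost entropic extension to one new element $z$ such that $h(z|I\cup J)=0$ and $h(L|z)=h(L|K)$ for $L=I,\ J,\ I\cup J$.

Its use for extracting the common information of three variables is due to Makarychev et al. Below, three further variables $a_r$ serve to determine the joint ranks of the extracted element with *all* subsets of $N$.

**Definition 3.** *Let $B=\{a_1,a_2,a_3,q_1,q_2,q_3\}\subset N$ and $Q=\{q_1,q_2,q_3\}$. A function $h$ is split at $B$ if, whenever $\mu(M)\ne0$, the set $M\cap B$ is empty, one of the three pairs $\{a_r,q_r\}$, or $Q$.*

**Lemma 1.** *If $h\in\mathbf C$ is split at $B$, then $h^\circ=\sum_{M\cap B\ne Q}\mu(M)\,r_M$ belongs to $\mathbf C$.*

Proof: For $I\subset N$ put

$$G(I)=\sum\{\mu(M);\ M\cap B=Q,\ M\cap I=\emptyset\}.$$

By (1), $G(I)=\Delta(q_1,q_2|I)$. We first find an extension of $h$ in $\mathbf C$ with

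$$h(z|q_1)=h(z|q_2)=0,\qquad h(z)=G(\emptyset).\tag{3}$$

In the almost entropic case apply (AK) to $q_1,q_2,q_3$. Then

$$h(z)=\Delta(z,q_1\cup q_2)=\Delta(q_3,q_1\cup q_2)=G(\emptyset),$$

and $\Delta(z,q_r)=\Delta(q_3,q_r)=G(\emptyset)$ for $r=1,2$. This gives (3). For a system of subspaces, let $z$ be the intersection of the subspaces of $q_1$ and $q_2$. The equalities $h(z|q_1)=h(z|q_2)=0$ and $h(z)=\Delta(q_1,q_2)$ pass to nonnegative combinations and, by compactness, to limits.

We claim that $h(z|I)=G(I)$ for all $I\subset N$. Since $z$ is determined by each of $q_1,q_2$, we have $h(z|I)\le\Delta(q_1,q_2|I)=G(I)$.

For the reverse inequality put $A=\{a_1,a_2,a_3\}$. The chain rule, (3) and (1) give

$$\Delta(z,A)\le\Delta(q_2,a_1)+\Delta(q_1,a_2|a_1)+\Delta(q_1,a_3|a_1\cup a_2)=0 .$$

So $h(z|A)=G(\emptyset)$. Moreover, (1) gives $h(q_1|I\cup A)=G(I)$ for every $I$. Hence

$$h(q_1|A\cup z)=h(q_1|A)-h(z|A)=0.$$

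Given $A$, the elements $z$ and $q_1$ thus determine each other, and

$$h(z|I)\ge h(z|I\cup A)=h(q_1|I\cup A)=G(I).$$

The claim yields $h(I|z)=h(I)+G(I)-G(\emptyset)=h^\circ(I)$. It remains to apply (C1). □

## 5 THE LOWER BOUND

Fix $k\ge2$ and put $m=3k+1$. Take disjoint six–element sets $B_t=\{a_{t,r},q_{t,r};\ r=1,2,3\}$, $1\le t\le m$, and define

$$y_t=\sum_{r=1}^3x_{a_{t,r}}x_{q_{t,r}},\qquad w_t=x_{q_{t,1}}x_{q_{t,2}}x_{q_{t,3}},\qquad Y=\prod_ty_t,\qquad Y_t=\prod_{s\ne t}y_s,$$

$$\Phi=\sum_{t=1}^m(2+w_t)\,Y_t-(2k+1)\,Y .$$

Each monomial of $Y_t$ lies under three negative monomials of $\Phi$, but the coefficient 2 compensates for only two of them. The third is compensated by $w_t$, which is the term that Lemma 1 removes.

**Lemma 2.** *If $0\le|U|\le k$, then $\partial_U\Phi\ge0$ at all 0–1 points.*

Proof: Let $J$ be the set of indices $t$ for which $U$ meets $B_t$, so that $|J|\le k$. Since $y_tY_t=Y$ and $m-k=2k+1$,

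$$\Phi=\sum_{t\notin J}(2+w_t-y_t)\,Y_t+\sum_{t\in J}(2+w_t)\,Y_t+(k-|J|)\,Y .$$

For $t\notin J$ the factor $2+w_t-y_t$ involves no variable of $U$. It is nonnegative at 0–1 points, because $y_t=3$ forces $w_t=1$. All other polynomials displayed have nonnegative coefficients. □

**Theorem 3.** *For every $k\ge2$ there is an integer–valued $k$–ascending polymatroid on $18k+6$ elements which is not almost entropic.*

Proof: Define $h$ on the union of the $B_t$ by $F_h=\Phi$. It is $k$–ascending by Lemma 2 and split at every $B_t$. Deleting terms preserves the latter property.

If $h$ were almost entropic, $m$ applications of Lemma 1 would produce a polymatroid with the polynomial $2\sum_tY_t-(2k+1)Y$. Its rank on the whole ground set would be

$$2m\,3^{m-1}-(2k+1)\,3^m=-3^{m-1}<0.\qquad\square$$

For $k=3$ this is a polymatroid on 60 elements. By Proposition 1 it satisfies all strong union and Ingleton inequalities on the lattice of subsets. The conjecture of Harremoës is therefore false, even if limits of entropy functions are admitted.

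Adding elements of rank zero and using Theorem 2, we obtain the answer to our question up to a constant factor.

**Corollary 1.** *For $n\ge4$, let $\kappa(n)$ be the least $k\ge2$ such that all $k$–ascending polymatroids on $n$ elements are almost entropic. Then*

$$\frac{n-6}{18}<\kappa(n)\le n-\left\lfloor\sqrt{(n-2)\ln2}\right\rfloor .$$

*The same bounds hold with "almost linear" in place of "almost entropic".*

## 6 ENCODING OF ARBITRARY POLYMATROIDS

We keep the notation of section 5.

**Theorem 4.** *Let $k\ge2$ and let $g$ be a polymatroid on $E$. There is a $k$–ascending polymatroid $h$ on $|E|+18k+6$ elements which is almost entropic if and only if $g$ is, and almost linear if and only if $g$ is. For integer–valued $g$, it is integer–valued and computable from $g$.*

Proof: Take the $B_t$ disjoint from $E$. Write $g=\sum\nu(M)r_M$, and let $\nu^+$ and $\nu^-$ be the positive and negative parts of $\nu$. Put $\sigma_M=\sum_{i\in M}x_i$. Define $h$ on $N=E\cup\bigcup B_t$ by

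$$F_h=\sum_{M}\nu^+(M)\,Yx^M+\sum_{M}\nu^-(M)\left(3\Phi\,x^M+2m\,Y\sigma_M\right).$$

Since $\partial_U(\Phi x^M)=\partial_{U-E}\Phi\cdot\partial_{U\cap E}\,x^M$, Lemma 2 shows that $h$ is $k$–ascending. It is split at every $B_t$. Using $3(2k+1)=2m+1$ we rewrite the definition as

$$F_h=YF_g+\sum_M\nu^-(M)\Big(3x^M\sum_tw_tY_t+2\Lambda_M\Big),\tag{4}$$

where

$$\Lambda_M=\sum_tY_t\left[(3-y_t)\,x^M+y_t\,\sigma_M\right].$$

Suppose $h\in\mathbf C$. By Lemma 1 we may delete the terms containing the $w_t$. We then restrict to $E$, which amounts to setting the other variables equal to 1. The resulting polynomial is

$$3^m\Big(F_g+2m\sum_M\nu^-(M)\,\sigma_M\Big).$$

The second summand is modular, so $g\in\mathbf C$ by (C1) and (C2).

Conversely, suppose $g\in\mathbf C$. We check the three kinds of terms in (4).

The polynomial $YF_g$ is the sum of $x^TF_g$ over the monomials $x^T$ of $Y$. Here $x^TF_g$ encodes the polymatroid $g_T$ with

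$$g_T(I)=\begin{cases}g(I\cap E)&\text{if }I\cap T=\emptyset,\\ g(E)&\text{otherwise.}\end{cases}$$

It belongs to $\mathbf C$: in a system on $E$, give each element of $T$ the whole system.

The terms containing $w_t$ have nonnegative coefficients, so they encode almost linear polymatroids.

Finally, $\Lambda_M$ is a sum of polynomials

$$x^P\left[(1-x^D)\,x^M+x^D\sigma_M\right],\tag{5}$$

where $x^P$ is a monomial of some $Y_t$ and $D=\{a_{t,r},q_{t,r}\}$. Take independent vectors $u_i$, $i\in M$, over $GF(2)$. Assign to $i\in M$ the span of $u_i$, to each element of $P$ the whole space, and to each element of $D$ the span of all $u_i+u_j$. Assign zero to the other elements. The codimension of the sum of the subspaces indexed by $N-S$ is

- 0 if $P\not\subset S$;
- the indicator of $M\subset S$ if $P\subset S$ and $D\not\subset S$;
- $|M\cap S|$ if $P\cup D\subset S$.

These are the values of (5) at $S$. Hence $\Lambda_M$ encodes an almost linear polymatroid, and $h\in\mathbf C$. □

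Yashfe (2025) proved that no algorithm decides whether an integer–valued set function is almost entropic. Theorem 4 transfers this to every order.

**Corollary 2.** *For each fixed $k\ge2$, it is undecidable whether a given integer–valued $k$–ascending polymatroid is almost entropic.*

## 7 DUALITY AND DESCENDING POLYMATROIDS

**Definition 4.** *A polymatroid is $k$–descending if its dual is $k$–ascending.*

Duality replaces $\Delta(i,j|K)$ by $\Delta(i,j|N-(i\cup j\cup K))$. Thus the 3–descending polymatroids are those obeying the reverse of (A). The tight part of a $k$–ascending polymatroid is $k$–ascending, so its dual is $k$–descending.

**Proposition 2.** *The duals of the polymatroids in Theorems 3 and 4 are $k$–descending. The first is not almost linear, and the second is almost linear if and only if $g$ is. With $n,d$ as in Theorem 2, every $(n-d)$–descending polymatroid on $n$ elements is almost linear.*

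Proof: By (C2), a polymatroid is almost linear if and only if its dual is. □

For ascending and descending relations, duality preserves probabilistic representability (Matúš (1992)). Kaced (2018) found an almost entropic polymatroid whose dual is not almost entropic. His phenomenon persists under monotonicity of any fixed order.

**Theorem 5.** *For every $k\ge2$ there is an almost entropic $k$–descending polymatroid whose dual is not almost entropic.*

Proof: Let $g$, on $E$, be the dual of Kaced's example. It is tight and not almost entropic. By (C2), $e=g^{\rceil}$ is almost entropic, and tightness gives $e(i)=g(i)$ for $i\in E$.

Let $h$ be constructed from $g$ in Theorem 4. Then $h^{\rceil}$ is $k$–descending, and $h^{\rceil\rceil}$ is not almost entropic by (C2). We show that $h^{\rceil}$ is almost entropic. By (4), $h$ is the sum of the $g_T$ and an almost linear polymatroid, so it suffices to treat each $g_T^{\rceil}$.

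Directly from the definition, $g_T^{\rceil}$ differs by a modular function from

$$e^T(I)=|I\cap T|\sum_{i\in E}e(i)+\begin{cases}e(I\cap E)&\text{if }T\subset I,\\ \sum_{i\in I\cap E}e(i)&\text{otherwise.}\end{cases}$$

The map $e\mapsto e^T$ is linear. By Chan, Yeung (2002), the almost entropic cone is the closed convex cone generated by entropy functions of systems whose individual variables are uniform. We may therefore assume that $e$ is the entropy function of variables $\eta_i$, each uniform on a finite cyclic group $C_i$.

Take variables $\zeta_{b,i}$, $b\in T$, $i\in E$, uniform on $C_i$ and independent of each other and of $\eta$. Put

$$\xi_b=(\zeta_{b,i})_{i\in E},\qquad \xi_i=\eta_i+\sum_{b\in T}\zeta_{b,i},$$

and let the other variables be constant. If $T\not\subset I$, the members of $\xi_I$ are independent and uniform. If $T\subset I$, then $\xi_I$ is equivalent to $(\zeta,\eta_{I\cap E})$. Thus $e^T$ is the entropy function of $\xi$, and (C2) finishes the proof. □

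## 8 REMARKS

Let $h$ be $k$–ascending and $I_1,\dots,I_k\subset N$. By Proposition 1(i), the polymatroid $J\mapsto h(\bigcup_{s\in J}I_s)$ has nonnegative coefficients. Hence the example of Theorem 3 satisfies every linear information or rank inequality in at most $k$ variables, with arbitrary subsets substituted. Martín, Padró and Yang (2016) used a similar observation to limit the power of inequalities in few variables.

Condition (H) is not necessary for linear representability. The uniform matroid of rank 3 on five elements has $\mu=1$ on triples and $\mu=-2$ on quadruples. It violates (H) for a pair $U$ and the family of all proper subsets.

The results for descending polymatroids are weaker than those for ascending ones. We have no dual of Lemma 1 for almost entropic polymatroids, and Theorem 5 shows that the ascending results cannot simply be dualized. Two questions remain open. *Is every 3–descending polymatroid almost entropic? Is $\kappa(n)/n$ bounded away from 1 for large $n$?*
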